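\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\sd}{\mathbin{\Delta}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Simultaneously Approximating All Norms\\ in Correlation Clustering: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Li and Ye proved that, for any correlation clustering instance, one can find in polynomial time a clustering whose disagreement vector is within a factor $63.3$ of optimal under all monotone symmetric norms at once. Their proof passes to top-$k$ norms, builds a fractional clustering, and applies a rounding theorem of Kalhan, Makarychev and Zhou.

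We prove their theorem, with factor $8$, by a self-contained one-page argument that has none of these three steps. The algorithm is a local search on the total number of disagreements. Its analysis uses only averaging and the triangle inequality for symmetric differences.

A second, independent argument gives factor $42+\epsilon$ in a constant number of MPC rounds with nearly linear work. This implies both of their parallel all-norms guarantees.
\end{abstract}

\section{Introduction}

Correlation clustering, introduced by Bansal, Blum and Chawla~\cite{BBC04}, asks for a grouping of objects that follows a list of pairwise judgments as closely as possible. An instance is a graph $G=(V,E)$ on $n$ vertices. Adjacent pairs, called $+$edges, are judged similar, and the other pairs, called $-$edges, are judged dissimilar. A clustering is a partition $\calC$ of $V$. Its \emph{disagreements} are the $+$edges between clusters and the $-$edges inside clusters. Minimizing their number is APX-hard~\cite{CGW05}, and constant-factor approximations have long been known~\cite{BBC04,CGW05,ACN08}.

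The total does not show how the disagreements are spread over the vertices. This is recorded by the \emph{disagreement vector} $\cost_\calC$, whose entry $\cost_\calC(u)$ counts the disagreements containing $u$. Puleo and Milenkovic~\cite{PM16} proposed minimizing its $\ell_p$ norm and obtained ratio $48$ for each fixed $p$. Charikar, Gupta and Schwartz~\cite{CGS17} lowered the ratio to $7$, and Kalhan, Makarychev and Zhou~\cite{KMZ19} to $5$. For $p=\infty$, Heidrich, Irmai and Andres~\cite{HIA24} reached $4$, and Cao, Roche and Su~\cite{CRS25} reached $3$.

Davies, Moseley and Newman~\cite{DMN24} discovered that a single clustering can be within a constant factor of optimal for every $p$. Cao, Li and Ye~\cite{CLY25} extended this to all monotone symmetric norms, brought the constant down to $63.3$, and gave algorithms for the massively parallel computation (MPC) model. Theirs is the simplest proof of this guarantee that we know of. Like~\cite{DMN24} and the later online algorithm of~\cite{DMN25}, it builds a distance function from the neighborhoods in $G$ and then rounds it.

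\subsection{Our results}

We use the following notion from~\cite{DMN24,CLY25}. Monotone symmetric norms are defined in Section~\ref{sec:prelim}.

\begin{definition}
A clustering $\calA$ is a \emph{simultaneous $\rho$-approximation} if $f(\cost_\calA)\le\rho\cdot f(\cost_\calC)$ for every monotone symmetric norm $f$ and every clustering $\calC$.
\end{definition}

Our main contribution is a short proof of~\cite[Theorem~1.2]{CLY25}, with $8$ in place of $63.3$.

\begin{theorem}\label{thm:main}
A deterministic polynomial-time algorithm finds a simultaneous $8$-approximation for any correlation clustering instance.
\end{theorem}

The proof also explains why such clusterings exist: every clustering with the fewest disagreements is already a simultaneous $4$-approximation (Corollary~\ref{cor:four}).

\paragraph{The MPC model.} Fix any constant $\delta>0$. In the strictly sublinear regime, the $m=|E|$ edges are spread over machines that hold $O(n^\delta)$ words each. In a round, every machine computes locally and then exchanges $O(n^\delta)$ words with the others. At the end, the machine given an edge must know the cluster labels of both endpoints.

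\begin{theorem}\label{thm:mpc}
For every constant $\epsilon\in(0,1)$, a randomized MPC algorithm in the strictly sublinear regime finds a simultaneous $(42+\epsilon)$-approximation with high probability. It takes $O(1)$ rounds and $\tilde O(m/\epsilon^2)$ total memory and work.
\end{theorem}

With $\epsilon=1/2$, this implies both Theorem~1.3 of~\cite{CLY25} (ratio $63.3+O(\epsilon)$ in $O(\log^3n)$ rounds) and Theorem~1.5 of~\cite{CLY25} (ratio $359+\epsilon$ in $O(1)$ rounds). Their Theorem~1.4, a parallel rounding procedure, is neither used nor reproved here.

\subsection{Overview of Techniques}

\paragraph{The polynomial-time algorithm.} The proof in~\cite{CLY25} first reduces to top-$k$ norms by a result of Chakrabarty and Swamy~\cite{CS19}. It then prunes $G$, defines a metric from the pruned graph, and bounds the fractional cost of that metric by charging five classes of pairs. Finally it invokes the per-vertex rounding theorem of~\cite{KMZ19}.

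We work with integral clusterings throughout, and run a local search on the total number of disagreements. Its two moves are known. Transferring one vertex to another cluster is a standard heuristic; see~\cite{GMT07}. Inserting a set $S$ as a new cluster is the move of Cohen-Addad, Lolck, Pilipczuk, Thorup, Yan and Zhang~\cite{CLP24}, and our Claim~\ref{cl:insert} is the inequality behind their basic $2$-approximation for the $\ell_1$ norm.

Our observation is that the two moves together bound the cost of each individual vertex. If inserting $S$ does not help, then the \emph{average} cost on $S$ is at most twice what it would be with $S$ as a cluster. If no transfer helps, then vertices with similar neighborhoods have similar costs, so a bound on the average passes to every vertex that resembles the members of $S$. We would like to take for $S$ a cluster of the unknown optimum. Instead we bound the cost of $u$ by a function of $S$ that can be minimized exactly by sorting. Thus $n$ candidate sets suffice, and we do not need the sampling and preclustering by which~\cite{CLP24} finds insertions.

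\paragraph{The MPC algorithm.} Here we use the Jaccard distance between neighborhoods, which is the correlation metric of~\cite{DMN23}, and estimate it by min-hashing~\cite{Bro97,Cha02}. We call a vertex dense if its average distance to its neighbors is small. Any two dense vertices turn out to be either close or far apart, so closeness partitions them. All other vertices become singletons. This is a sparse--dense decomposition in the spirit of~\cite{CLM21,AW22}. For the $\ell_\infty$ norm, a similar dichotomy among high-degree vertices appears in~\cite{HIA24}, and~\cite{CRS25} detects it through paths of length two. The improvement on $359$ comes from thresholding an average: the algorithm of~\cite{CLM21}, as analyzed in~\cite{CLY25}, thresholds first edges and then vertices, and the two losses multiply.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:mpc} proves Theorem~\ref{thm:mpc}.

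\section{Preliminaries}\label{sec:prelim}

As in~\cite{CLY25}, we put a loop at every vertex. Thus the neighborhood $N(u)$ contains $u$, and $m\ge n$. Let $d(u)=|N(u)|$. We write $C(u)$ and $A(u)$ for the clusters containing $u$ in clusterings $\calC$ and $\calA$. With $\sd$ denoting symmetric difference,
\[
\cost_\calC(u)=|N(u)\sd C(u)|.
\]
Any three sets satisfy the triangle inequality $|X\sd Z|\le|X\sd Y|+|Y\sd Z|$. For nonempty $S$, we abbreviate $\frac1{|S|}\sum_{v\in S}$ to $\avg_{v\in S}$. Inequalities between vectors are coordinatewise.

A \emph{monotone symmetric norm} is a function $f:\R_{\ge0}^V\to\R_{\ge0}$ that is positively homogeneous, subadditive, nondecreasing in each coordinate, and invariant under permutations of the coordinates. In particular, it is convex.

\section{Simultaneous $8$-Approximation by Local Search}\label{sec:main}

\subsection{Algorithm}

To \emph{transfer} $u$ to a cluster is to remove $u$ from its own cluster and add it to that one. To \emph{insert} a set $S$ is to remove its vertices from their clusters and make $S$ a new cluster. Empty clusters are discarded. For $u\in V$ and nonempty $S\subseteq V$, not necessarily containing $u$, define
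\[
\phi_u(S)=2\,|N(u)\sd S|+3\avg_{v\in S}|N(u)\sd N(v)|.
\]

\begin{algorithm}[H]
\caption{Local search}\label{alg:ls}
\begin{algorithmic}[1]
\State for each $u\in V$, let $S_u$ be a nonempty subset of $V$ that minimizes $\phi_u$
\State let $\calA$ be the partition of $V$ into singletons
\While{some transfer, or the insertion of some $S_u$, lowers the number of disagreements}
  \State apply that move to $\calA$
\EndWhile
\State \Return $\calA$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:main}
Algorithm~\ref{alg:ls} runs in polynomial time. For every clustering $\calC$ and every vertex $u$, its output satisfies
\[
\cost_\calA(u)\le5\,\cost_\calC(u)+3\avg_{v\in C(u)}\cost_\calC(v).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y=\cost_\calC$ and $\bar y(u)=\avg_{v\in C(u)}y(v)$. If $\pi$ permutes each cluster of $\calC$ uniformly at random, then $\bar y=\E[y\circ\pi]$. Convexity and symmetry give $f(\bar y)\le f(y)$. By Lemma~\ref{lem:main},
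\[
f(\cost_\calA)\le f(5y+3\bar y)\le5f(y)+3f(\bar y)\le8f(y).\qedhere
\]
\end{proof}

\subsection{Running Time}\label{sec:time}

If $|S|=k$, then $|N(u)\sd S|=d(u)+k-2|N(u)\cap S|$, so
\[
\phi_u(S)=2d(u)+2k+\sum_{v\in S}\Big(\frac3k\,|N(u)\sd N(v)|-4\cdot\mathbf 1[v\in N(u)]\Big).
\]
A best set of size $k$ therefore consists of the $k$ vertices with the smallest summands, and trying $k=1,\dots,n$ finds $S_u$. The loop makes at most $\binom n2$ moves, and each is chosen among at most $n^2+n$ candidates.

\subsection{Bounding the Cost of a Vertex}

Write $a=\cost_\calA$. Each kind of move gives one inequality.

\begin{claim}\label{cl:transfer}
If no transfer improves $\calA$, then $a(u)\le|N(u)\sd N(v)|+a(v)$ for all $u,v\in V$.
\end{claim}
\begin{proof}
Transferring $u$ to $A(v)$ affects only pairs containing $u$, so it cannot lower the cost of $u$. Since $u\in N(u)$,
\[
a(u)\le|N(u)\sd(A(v)\cup\{u\})|\le|N(u)\sd A(v)|\le|N(u)\sd N(v)|+a(v).\qedhere
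\]
\end{proof}

\begin{claim}\label{cl:insert}
If inserting $S$ does not improve $\calA$, then $\sum_{v\in S}a(v)\le2\sum_{v\in S}|N(v)\sd S|$.
\end{claim}
\begin{proof}
Let $b$ and $b'$ count the disagreements with an endpoint in $S$ before and after the insertion. No other pair is affected, so $b\le b'$. Summing vertex costs over $S$ counts each such disagreement once or twice. Hence $\sum_{v\in S}a(v)\le2b$ and $b'\le\sum_{v\in S}|N(v)\sd S|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The running time was bounded in Section~\ref{sec:time}. Let $S$ be any nonempty set whose insertion does not improve $\calA$. Averaging Claim~\ref{cl:transfer} over $v\in S$ and applying Claim~\ref{cl:insert} gives
\begin{equation}\label{eq:key}
a(u)\le\avg_{v\in S}\big(|N(u)\sd N(v)|+2\,|N(v)\sd S|\big).
\end{equation}
The right side is at most $\phi_u(S)$, because $|N(v)\sd S|\le|N(v)\sd N(u)|+|N(u)\sd S|$. In particular, $a(u)\le\phi_u(S_u)$.

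Now let $y=\cost_\calC$. For $v\in C(u)$, the triangle inequality through the set $C(u)=C(v)$ gives the familiar bound (see~\cite{HIA24,CLY25})
\begin{equation}\label{eq:same}
|N(u)\sd N(v)|\le y(u)+y(v).
\end{equation}
Since $S_u$ minimizes $\phi_u$,
\[
a(u)\le\phi_u(S_u)\le\phi_u(C(u))\le2y(u)+3\avg_{v\in C(u)}\big(y(u)+y(v)\big)=5y(u)+3\avg_{v\in C(u)}y(v).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We record one by-product.

\begin{coro}\label{cor:four}
Every clustering $\calA$ with the minimum number of disagreements is a simultaneous $4$-approximation.
\end{coro}
\begin{proof}
No transfer or insertion improves $\calA$, so \eqref{eq:key} holds with $S=C(u)$. With \eqref{eq:same} this gives $a\le y+3\bar y$, and hence $f(a)\le4f(y)$.
\end{proof}

\section{An MPC Algorithm with Constantly Many Rounds}\label{sec:mpc}

This section proves Theorem~\ref{thm:mpc}. From Section~\ref{sec:main} it uses only \eqref{eq:same}. We also need three standard facts.
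\begin{itemize}
\item (Birkhoff--von Neumann) Every doubly stochastic matrix is a convex combination of permutation matrices.
\item (Hoeffding) The mean of $T$ independent $\{0,1\}$-valued variables is more than $\eta$ away from its expectation with probability at most $2e^{-2\eta^2T}$.
\item (\cite{GSZ11}) With $O(n^\delta)$ words per machine, a list of $L\le\mathrm{poly}(n)$ items can be sorted, and its prefix sums computed, in $O(1)$ rounds with $\tilde O(L)$ total memory and work, with high probability.
\end{itemize}

\subsection{Algorithm}

Identify $V$ with $\{1,\dots,n\}$, and define
\[
x_{uv}=\frac{|N(u)\sd N(v)|}{|N(u)\cup N(v)|},\qquad q(u)=\sum_{v\in N(u)}x_{uv}.
\]
In a uniformly random order of $V$, the sets $N(u)$ and $N(v)$ have different first elements with probability exactly $x_{uv}$. By the union bound, $x$ satisfies the triangle inequality.

\begin{algorithm}[H]
\caption{Clustering the dense vertices, with $\eta=\epsilon/1000$ and $T=\lceil2\eta^{-2}\ln n\rceil$}\label{alg:mpc}
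\begin{algorithmic}[1]
\State draw $T$ independent uniformly random orders of $V$
\State for $uv\in E$, let $\tilde x_{uv}$ be the fraction of orders in which $N(u)$ and $N(v)$ have different first elements
\State $D\gets\{u:\sum_{v\in N(u)}\tilde x_{uv}<(\frac17-\eta)\,d(u)\}$ \Comment{the dense vertices}
\State let $H$ consist of the edges $uv\in E$ with $\tilde x_{uv}\le\frac38-\eta$; write $N_H$ for its neighborhoods
\State for $w\in V$, let $\ell(w)=\min(N_H(w)\cap D)$, where $\min\emptyset=\infty$
\State give each $u\in D$ the label $\min_{w\in N_H(u)}\ell(w)$, and each $u\notin D$ the label $u$
\State \Return the partition $\calA$ of $V$ by label
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mpc}
If $|\tilde x_{uv}-x_{uv}|\le\eta$ for all $uv\in E$, then $\calA$ is a simultaneous $(42+\epsilon)$-approximation.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mpc}]
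Generate each order from independent uniform priorities in $\{1,\dots,n^4T\}$. A tie occurs within some order with probability at most $n^{-2}$. Given no ties, Hoeffding's inequality and a union bound show that the hypothesis of Lemma~\ref{lem:mpc} fails with probability at most $n^{-2}$.

Keep one record for each order and each ordered pair $(u,v)$ with $uv\in E$, so $O(mT)$ records in all. The algorithm, including delivery of the labels to the edges, has a constant number of steps. Each step groups records by a key, and then takes a minimum or a sum in every group, or copies a value to all members of a group. Sorting forms the groups and finds the minima, and prefix sums do the summing and copying. This takes $O(1)$ rounds and $\tilde O(mT)=\tilde O(m/\epsilon^2)$ memory and work.
\end{proof}

\subsection{Approximation Ratio}

Assume the hypothesis of Lemma~\ref{lem:mpc}, and put $\alpha=7/(1-14\eta)$, so that $42\le6\alpha\le42+\epsilon$. Then
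\begin{equation}\label{eq:dense}
q(u)<d(u)/7\quad\text{for }u\in D,\qquad\qquad d(u)\le\alpha\,q(u)\quad\text{for }u\notin D.
\end{equation}
Every edge of $H$ has $x_{uv}\le\frac38$. Since $\frac38-\frac{13}{35}=\frac1{280}>2\eta$, every $uv\in E$ with $x_{uv}\le\frac{13}{35}$ lies in $H$. We first describe the output.

\begin{lemma}\label{lem:gap}
Vertices outside $D$ are singletons in $\calA$. Two vertices $u,v\in D$ have $x_{uv}<\frac38$ if they share a cluster, and $x_{uv}>\frac34$ otherwise.
\end{lemma}
\begin{proof}
For $u,v\in D$, write $u\sim v$ if $x_{uv}\le\frac34$. Suppose $u\sim v$, and let $I=N(u)\cap N(v)$, which is nonempty. By \eqref{eq:dense},
\[
\avg_{w\in I}(x_{uw}+x_{wv})\le\frac{q(u)+q(v)}{|I|}<\frac{|I|+|N(u)\cup N(v)|}{7|I|}=g(x_{uv}),\qquad g(t):=\frac17\Big(1+\frac1{1-t}\Big).
\]
So some $w\in I$ has $x_{uv}\le x_{uw}+x_{wv}<g(x_{uv})$. The function $g$ is increasing and convex on $[0,1)$, with $g(\frac38)=\frac{13}{35}<\frac38$ and $g(\frac34)=\frac57<\frac34$. Hence $g(t)<t$ on $[\frac38,\frac34]$. This forces $x_{uv}<\frac38$, and then $x_{uw}+x_{wv}<\frac{13}{35}$.

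By the first bound and the triangle inequality, $\sim$ is an equivalence relation on $D$. By the second, $w$ is a common $H$-neighbor of $u$ and $v$. Conversely, two vertices of $D$ with a common $H$-neighbor are at distance at most $\frac34$. So each $u\in D$ is labeled by the least vertex of its $\sim$-class, and the lemma follows.
\end{proof}

Define a matrix $P$ by $P_{uv}=1/|N(u)\cup N(v)|$ for $uv\in E$, and $P_{uv}=0$ otherwise. It is symmetric, and its row sums are at most $1$. For $uv\in E$,
\begin{equation}\label{eq:P}
x_{uv}=P_{uv}\,|N(u)\sd N(v)|,\qquad\qquad1-x_{uv}\le P_{uv}\min\{d(u),d(v)\}.
\end{equation}

\begin{lemma}\label{lem:cost}
$\cost_\calA\le\alpha\,(q+Pq)$.
\end{lemma}
\begin{proof}
For $u\notin D$ we have $\cost_\calA(u)\le d(u)\le\alpha q(u)$. So let $u\in D$.

Consider $v\in N(u)\setminus A(u)$. If $v\in D$, then $1\le\frac43x_{uv}$ by Lemma~\ref{lem:gap}. Otherwise $1\le x_{uv}+\alpha P_{uv}q(v)$ by \eqref{eq:P} and \eqref{eq:dense}. Summing over $v$ gives
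\[
|N(u)\setminus A(u)|\le\tfrac43q(u)+\alpha(Pq)(u).
\]

Now consider $v\in A(u)\setminus N(u)$. Lemma~\ref{lem:gap} gives $|N(u)\cap N(v)|\ge\frac58d(u)$, so by \eqref{eq:P} and \eqref{eq:dense},
\[
\sum_{w\in N(u)\cap N(v)}P_{uw}\ge\sum_{w\in N(u)\cap N(v)}\frac{1-x_{uw}}{d(u)}\ge\frac58-\frac17>\frac13.
\]
Sum this over $v$. Each $w\in N(u)$ appears at most $|N(w)\setminus N(u)|$ times, so
\[
|A(u)\setminus N(u)|\le3\sum_{w\in N(u)}P_{uw}\,|N(w)\setminus N(u)|\le3q(u).
\]
Adding the two bounds proves the lemma, as $\frac43+3\le\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mpc}]
Fix a monotone symmetric norm $f$ and a clustering $\calC$, and let $y=\cost_\calC$. We charge the $+$edges much as in~\cite{DMN24,CLY25}. At most $y(u)$ neighbors of $u$ lie outside $C(u)$, and each contributes at most $1$ to $q(u)$. A neighbor $v\in C(u)$ contributes at most $P_{uv}(y(u)+y(v))$, by \eqref{eq:P} and \eqref{eq:same}. Thus $q\le2y+Py$.

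Increasing the diagonal of $P$ makes it doubly stochastic. By monotonicity and the Birkhoff--von Neumann theorem, $f(Pz)\le f(z)$ for all $z\ge0$. With Lemma~\ref{lem:cost},
\[
f(\cost_\calA)\le2\alpha f(q)\le6\alpha f(y)\le(42+\epsilon)f(y).\qedhere
\]
\end{proof}

\end{document}
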